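# Storage, Computation, and Communication with Byzantine Nodes: When Zero-Error Resilience Is Free in Interactive MapReduce

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a MapReduce-like system with $K$ nodes on a reliable broadcast link, up to $t\ge1$ of which are Byzantine. Schemes are deterministic and interactive, intermediate values are long, and every honest node must recover its intermediate values with zero error. Let $r<K$ be the storage space, $c$ the computation load, and $g=(c-r/K)/(1-r/K)$. We show that the task is feasible exactly when $r\ge2t+1$ and $g\ge t+1$. If moreover $g\ge t+2$, we determine the optimal worst-case communication load. For $t+2\le g\le\lfloor r\rfloor-t$ it equals the fault-free optimum of Yan, Yang and Wigger, so resilience is free. For $g<t+2$ it is never free. Our scheme is nonlinear, and we prove that no linear resilient scheme meets the fault-free optimum.

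## I. Introduction

In MapReduce [1], $K$ nodes evaluate output functions of $N$ files that have the form
$$\phi_k(w_1,\dots,w_N)=h_k\big(f_{k,1}(w_1),\dots,f_{k,N}(w_N)\big),\qquad k=1,\dots,K.$$
In the *map phase*, nodes compute *intermediate values* (IVAs) $f_{k,n}(w_n)$ from the files they store. In the *shuffle phase*, they exchange signals until node $k$ knows all arguments of $h_k$. In the *reduce phase*, node $k$ applies $h_k$.

Li *et al.* [2] showed that replicating files allows a coded shuffle with a smaller load. Ezzeldin *et al.* [3] observed that only some of the available IVAs need to be computed. Yan, Yang and Wigger then gave the D3C scheme [4] and a matching converse [5], which together determine the *storage-computation-communication* tradeoff. In essence, an IVA computed at $j$ nodes is delivered at $1/j$ of its length.

Computing a value several times is also the classical way to catch a node that reports a wrong result. We ask whether the *same* computations can serve both purposes. The obvious approach suggests that they cannot: protecting each IVA with an MDS code that detects $t$ wrong senders lowers the gain from $j$ to $j-t$.

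We show that with interaction the full gain survives, with zero error, once $j\ge t+2$. It does not survive at $j=t+1$, and linear codes never retain it. The separation of storage from computation in [5] is essential here, because resilience requires $2t+1$ stored copies but only $t+1$ computed ones.

To our knowledge, this tradeoff has not been studied with Byzantine nodes. The closest work is [6], which finds the storage-communication tradeoff when some nodes straggle and are identified before the shuffle. Byzantine workers have been treated with a trusted master, for polynomial maps [7] and for sums of gradients [8]. The MapReduce system of [9] runs each task $t+1$ times and repeats it on a mismatch, but its shuffle is uncoded.

We use several known ideas. Our test is the number-on-the-forehead protocol of Chandra, Furst and Lipton [10], built on Behrend's spheres [11]. Kosut, Tong and Tse [12] showed that related nonlinear comparisons beat linear network codes against adversarial nodes. Removing faulty nodes batch by batch follows [13]. Our converse refines the induction of [2], [5], and handles interaction as in [14].

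*Notations:* We write $[n]=\{1,\dots,n\}$ and $x^+=\max\{x,0\}$. Sets are in calligraphic font, and $\|\cdot\|$ is the Euclidean norm.

## II. System Model

The IVAs are $v_{k,n}=f_{k,n}(w_n)\in\mathbb F_2^T$, and node $k$ needs $\mathcal V_k=\{v_{k,n}:n\in[N]\}$. The map functions are arbitrary. As in [5], a scheme uses the files only through their IVAs. It must work for every array $v=(v_{k,n})$.

1) **Storage:** Node $k$ stores a fixed set $\mathcal M_k$ of files.

2) **Map and Shuffle Phases:** These may be interleaved. The *transcript* is the string of bits broadcast so far. At each step it determines which IVAs each node computes from its stored files, whether the scheme stops, and otherwise which node sends the next bit. This bit is a function of the transcript and of the IVAs its sender has computed. All nodes receive the same bit.

3) **Reduce Phase:** Node $k$ estimates $\mathcal V_k$ from the final transcript $X$ and the set $\mathcal C_k$ of IVAs it has computed.

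An unknown set of at most $t\ge1$ nodes is *faulty*, and the other nodes are *honest*. Faulty nodes know the whole array and send arbitrary bits in their turns. Silence is read as zero.

**Definition 1 (Resilience).** A scheme is *$t$-resilient* if every honest node $k$ recovers $\mathcal V_k$, for every array and every behavior of the faulty nodes. Nothing is required of a faulty node's output.

**Definition 2 (Loads).** The *storage space* is $\sum_k|\mathcal M_k|/N$. The *computation load* is the maximum of $\sum_k|\mathcal C_k|/(NK)$ over all executions, where a faulty node is charged for the IVAs assigned to it. The *communication load* is the maximum length of $X$ over all executions, divided by $NKT$.

**Definition 3.** A triple $(r,c,L)$ is *achievable* if for every $\epsilon>0$ there is an $N$ such that, for all large $T$, some $t$-resilient scheme has loads at most $r+\epsilon$, $c+\epsilon$ and $L+\epsilon$. We let $L_t^*(r,c)$ be the infimum of the achievable $L$, and $\infty$ if there is none.

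**Definition 4 (Linear Scheme).** A scheme is *linear* if all fault-free executions have the same schedule of computations and senders, and their transcript is an $\mathbb F_2$-linear function of $v$.

A linear scheme may run arbitrary tests and announce the results through alarm bits, as long as these bits are zero without faults. It may do anything after an alarm.

Throughout, $1\le r<K$ and $c\ge1$.

## III. Main Results

Define
$$g\triangleq\frac{c-r/K}{1-r/K},$$
and let $\ell(x)$, $x\ge1$, be the piecewise linear function with $\ell(j)=1/j$ at the integers.

For $r\ge2t+1$ and $e\in\{0,\dots,t\}$, we define a load for a system in which $e$ nodes are known to be absent. Draw $\rho\in\{\lfloor r\rfloor,\lceil r\rceil\}$ with mean $r$, draw an independent uniform $e$-subset $\mathcal E\subseteq[K]$, and put $I_e=|[\rho]\setminus\mathcal E|$. Let $\gamma_e$ be the largest $\gamma\in[1,\infty]$ with
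$$\frac1K\,\mathbb E\big[I_e+(K-e-I_e)\min\{I_e,\gamma\}\big]\le c,\tag{1}$$
and set
$$L^{(e)}\triangleq\frac1K\,\mathbb E\big[(K-e-I_e)\,\ell(\min\{I_e,\gamma_e\})\big].\tag{2}$$
Since $\mathbb E I_e=r(K-e)/K$, the value $\gamma=g$ satisfies (1). Hence $\gamma_e\ge g$.

The load $L^{(0)}$ is the fault-free optimum $L^*(r,c)$ of [5, Theorem 1]. It equals $(1-r/K)\ell(g)$ for $g\le\lfloor r\rfloor$, then falls linearly in $c$ to $\mathbb E[1/\rho]-1/K$, and stays there. For integer $r$ and unlimited $c$, $L^{(e)}$ is $1-e/K$ times the straggler load of [6].

Finally, define
$$\Delta\triangleq\Big(1-\frac rK\Big)(t+2-g)^+\,\frac{t}{2\binom{K-2}{t}},\qquad m\triangleq\lceil12\ln K\rceil .$$

**Theorem 1.** *If $r<2t+1$ or $g<t+1$, then $L_t^*(r,c)=\infty$. Otherwise,*
$$\max\Big\{L^{(0)}+\frac{\Delta}{12m},L^{(1)},\dots,L^{(t)}\Big\}\le L_t^*(r,c)\le\max\big\{L^{(0)}+\Delta,L^{(1)},\dots,L^{(t)}\big\}.\tag{3}$$
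*In particular, for $r\ge2t+1$ and $g\ge t+2$,*
$$L_t^*(r,c)=\max_{0\le e\le t}L^{(e)}.$$

*Proof:* The upper bound is proved in Section IV, and the remaining claims in Section V-B. ∎

**Corollary 1.** *If $t+2\le g\le\lfloor r\rfloor-t$, then $L_t^*(r,c)=L^*(r,c)$. If $g<t+2$, then $L_t^*(r,c)>L^*(r,c)$.*

*Proof:* In the first case $\min\{I_e,\gamma_e\}\ge g$, so $L^{(e)}\le(1-e/K)(1-r/K)\ell(g)\le L^{(0)}$. In the second case, either the task is infeasible or $\Delta>0$. ∎

**Theorem 2.** *If $(r,c,L)$ is achievable by linear $t$-resilient schemes, then*
$$L\ge L^*(r,c)+\Big(1-\frac rK\Big)\frac{\kappa}{g^2},\qquad\kappa\triangleq\frac{t(K-1)}{K(K-1-t)}.$$

*Proof:* See Section V-C. ∎

We make three observations.

1. For $r\ge2t+1$ and $g\ge t+2$, the Byzantine nodes can force no larger load than if some of them had announced their absence. When no node deviates, our scheme has load $L^*(r,c)$ throughout this range.
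2. For $K=5$, $t=1$, $r=4$ and $c=7/5$, the optimal load is $1/15$ with or without a Byzantine node. Linear schemes need at least $49/45$ times as much.
3. Without spare storage, resilience can have a price even when $g\ge t+2$. For $K=4$, $t=1$, $r=3$ and $c=3/2$, the optimal load rises from $1/12$ to $3/32$.

*Remark 1.* The threshold $t+2$ comes from the zero-error requirement. If fresh randomness and a small error probability are allowed, a receiver can compare a random fingerprint with each of $t+1$ computing nodes, one of which is honest.

## IV. Achievability

Assume $r\ge2t+1$ and $g\ge t+1$.

### A. A Verified Multicast

Let $\mathcal G\subseteq[K]$ be a group of $j+1$ nodes, with a sender $i$ and receivers $\mathcal R=\mathcal G\setminus\{i\}$. Each $k\in\mathcal R$ wants a block $a_k$ of $B$ bits that all of $\mathcal G\setminus\{k\}$ have computed. We regard blocks as vectors in $\{0,\dots,2^d-1\}^d\subset\mathbb Z^d$, where $d=\lceil\sqrt B\rceil$.

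The sender broadcasts the integer sum $y=\sum_{k\in\mathcal R}a_k$. Receiver $k$ forms the estimate $\hat a_k=y-\sum_{l\in\mathcal R\setminus\{k\}}a_l$ and broadcasts the *tag*
$$\tau_k=\Big\|k\,\hat a_k+\sum_{l\in\mathcal R\setminus\{k\}}l\,a_l\Big\|^2 .$$
An *alarm* occurs if the tags are not all equal. For fixed $K$, the sum takes $B+O(\sqrt B)$ bits and each tag takes $O(\sqrt B)$ bits.

**Lemma 1.** *If no node deviates, there is no alarm. If at most $j-2$ nodes of $\mathcal G$ are faulty and there is no alarm, then $y$ is correct.*

*Proof:* Write the broadcast vector as $y=\sum_l a_l+z$, and let $p=\sum_l l\,a_l$. An honest receiver $k$ has $\hat a_k=a_k+z$, so $\tau_k=\|p+kz\|^2$. If $z=0$, these tags agree. If $z\ne0$, the sender is faulty, so at least $j-(j-3)=3$ receivers are honest. The quadratic $k\mapsto\|p+kz\|^2$ takes no value three times, so their tags do not all agree. ∎

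### B. Processing a Batch

Divide the files into $M$ batches of $N_0$ files. Within each batch, every file is stored at $\lfloor r\rfloor$ or $\lceil r\rceil$ nodes, with mean $r$, and node sets of equal size are used equally often. Here and below, proportions are realized by rounding and zero-padding, which changes the loads by $O(1/N_0)$.

The batches are processed in turn. The nodes maintain a common set $\mathcal E$ of nodes proved faulty, which is initially empty. Let $e=|\mathcal E|$. The nodes of $\mathcal H=[K]\setminus\mathcal E$ run the following version of D3C [4].

Suppose that $\mathcal S$ is the set of nodes in $\mathcal H$ storing $w_n$, and let $x=\min\{|\mathcal S|,\gamma_e\}$. Each $k\in\mathcal S$ computes $v_{k,n}$. The IVAs $v_{k,n}$ with $k\in\mathcal H\setminus\mathcal S$ are computed by a set $\mathcal A\subseteq\mathcal S$ of size $\lfloor x\rfloor$ or $\lceil x\rceil$. Among the files with a given $\mathcal S$, the mean size is $x$, and subsets of equal size are used equally often.

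The IVAs wanted by $k$ and computed by $\mathcal A$ form a *bundle* of the group $\mathcal A\cup\{k\}$. By symmetry, its length depends only on $j=|\mathcal A|$. Split it into $j$ equal blocks, one for each sender in $\mathcal A$. In every group, each node sends its blocks by one verified multicast.

As $T\to\infty$, an IVA computed by $j$ nodes thus costs $T/j+o(T)$ bits. Over the batch, $|\mathcal S|$ is distributed as $I_e$. By (1) and (2), the batch has computation load at most $c$ and communication load $L^{(e)}$.

At most $t-e$ nodes of $\mathcal H$ are faulty, and every group has
$$j\ge\min\{2t+1-e,\lfloor g\rfloor\}.$$
This is at least $t-e+2$, unless $e=0$ and $g<t+2$. Outside that case, Lemma 1 shows that a batch with no alarm is decoded correctly by all honest nodes.

### C. The Case $e=0$ and $g<t+2$

Here $\gamma_0=g$, and a fraction $t+2-g$ of the shuffled IVAs have $j=t+1$. Let their bundles have $\beta$ bits. We add one check for each pair of nodes $k<l$.

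For a $t$-set $\mathcal D\subseteq[K]\setminus\{k,l\}$, consider the bundle of node $k$ in the group $\mathcal D\cup\{k,l\}$. Let $a_{\mathcal D}$ be the concatenation of its $t$ blocks whose senders lie in $\mathcal D$. Node $l$ knows every $a_{\mathcal D}$ and broadcasts the integer sum $\sum_{\mathcal D}a_{\mathcal D}$. Node $k$ raises an alarm, using one bit, if its own estimates give a different sum.

Suppose there is no alarm of either kind. By Lemma 1, a wrong multicast can occur only in a group $\mathcal D^*\cup\{k,l\}$, where $\mathcal D^*$ is the entire faulty set, $|\mathcal D^*|=t$, and $k<l$ are honest. Every other group $\mathcal D\cup\{k,l\}$ has at most $t-1$ faulty nodes, so node $k$ has estimated $a_{\mathcal D}$ correctly. The check then forces its estimate of $a_{\mathcal D^*}$ to be correct too. Thus the sums sent by $\mathcal D^*$ in this group were correct, and both $k$ and $l$ decode correctly.

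The checks take $\binom K2t\beta/(t+1)+o(T)$ bits, and the bundles concerned contain $(t+2)\binom K{t+2}\beta$ bits. The ratio tends to $t/\big(2\binom{K-2}t\big)$, so the load of the batch grows by $\Delta$.

### D. Handling an Alarm

After an alarm, every node computes and broadcasts all IVAs of the files it stores in that batch. Each file is stored at least $2t+1$ times, so majority votes give everyone the true IVAs.

All nodes can now reconstruct the transcript that the batch would have had without deviations. That transcript contains no alarm, so it differs from the actual one. The sender of the first differing bit is faulty and is added to $\mathcal E$.

This happens at most $t$ times, and adds at most $tK/M$ to the computation and communication loads. Taking $M$ and $N_0$ large, and then $T$ large, proves the upper bound in (3).

## V. Converse

Fix a $t$-resilient scheme with loads at most $r$, $c$ and $L$. The $\epsilon$ of Definition 3 perturbs the inequalities below by amounts that vanish with $\epsilon$, so we omit it.

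Entropies are measured in units of $T$ bits. The symbols $\simeq$, $\gtrsim$ and $\lesssim$ hide additive errors of at most $C/T$, where $C$ depends only on $N$ and $K$.

### A. Auxiliary Lemmas

**Lemma 2.** *(a) Every file is stored at $\min\{2t+1,K\}$ or more nodes.*

*(b) In an execution with faulty set $\mathcal E$, let $k\notin\mathcal E$ and $v_{k,n}\notin\mathcal C_k$. Then at least $t+1-|\mathcal E|$ nodes outside $\mathcal E$ compute $v_{k,n}$.*

*Proof:* (a) Otherwise some node $k$ does not store $w_n$, and the nodes storing it split into sets $\mathcal P,\mathcal P'$ of size at most $t$. Let the arrays $v,v'$ differ only in $v_{k,n}$. Run the scheme with $\mathcal P$ using $v$ and $\mathcal P'$ using $v'$. This is an execution on $v$ with $\mathcal P'$ faulty, and also one on $v'$ with $\mathcal P$ faulty. Node $k$ errs in one of them.

(b) Otherwise make these nodes faulty as well, change $v_{k,n}$, and let all faulty nodes repeat their bits. The remaining nodes see no change, so node $k$ errs. ∎

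The next lemma concerns the following setting. We are given a node set $\mathcal H$, fixed sets $\mathcal C_k$, and a random array with $H(v)\simeq NK$. We are also given a transcript $X$. Each of its bits is either determined by the earlier bits, or is sent by a node $k\in\mathcal H$ selected by the earlier bits, as a function of those bits and $\mathcal C_k$.

For $u=v_{k,n}$ with $k\in\mathcal H$, let
$$\mathcal A_u=\{l\in\mathcal H:u\in\mathcal C_l\},\qquad\mathcal G_u=\mathcal A_u\cup\{k\}.$$
Call $u$ *delivered* if $\mathcal A_u\neq\emptyset$, $k\notin\mathcal A_u$, and $u$ is a function of $(X,\mathcal C_k)$. For a set $\mathcal F$ of delivered IVAs, let $\mathcal F^c$ denote all other IVAs, and define
$$\omega(\mathcal F)=\sum_{u\in\mathcal F}\frac1{|\mathcal A_u|},\qquad\eta(\mathcal F)=H(X|\mathcal F^c)-\omega(\mathcal F),\qquad\mathcal F_{\mathcal S}=\{u\in\mathcal F:\mathcal G_u\subseteq\mathcal S\}.$$
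Let $\bar\eta_s(\mathcal F)$ be the average of $\eta(\mathcal F_{\mathcal S})$ over the $s$-subsets $\mathcal S\subseteq\mathcal H$.

**Lemma 3.** *Let $\mathcal F,\mathcal F'$ be sets of delivered IVAs.*

*(a) For $\mathcal S\subseteq\mathcal H$ and $Y=(\mathcal F_{\mathcal S})^c$,*
$$|\mathcal S|\,\eta(\mathcal F_{\mathcal S})\simeq\sum_{k\in\mathcal S}I(X;\mathcal C_k|Y)-\omega(\mathcal F_{\mathcal S})+\sum_{k\in\mathcal S}\eta(\mathcal F_{\mathcal S\setminus\{k\}}).$$

*(b) $0=\bar\eta_1(\mathcal F)\lesssim\bar\eta_2(\mathcal F)\lesssim\dots\lesssim\bar\eta_{|\mathcal H|}(\mathcal F)=\eta(\mathcal F)$. In particular, $H(X)\gtrsim\omega(\mathcal F)$.*

*(c) Both $\eta(\mathcal F\cup\mathcal F')$ and $\eta(\mathcal F\cap\mathcal F')$ are $\lesssim\eta(\mathcal F)+\eta(\mathcal F')$.*

The proof is in Section V-D.

To apply the lemma, let a set $\mathcal E$ of at most $t$ nodes send only zeros, and put $\mathcal H=[K]\setminus\mathcal E$. There are at most $2^{NK^2}$ possibilities for which nodes compute which IVAs. Let $\Omega$ be the set of arrays leading to the most frequent one, and draw $v$ uniformly from $\Omega$. Then $H(v)\simeq NK$. Pad $X$ with zeros to its maximum length.

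Let $\mathcal B$ be the set of IVAs $v_{k,n}\notin\mathcal C_k$ with $k\in\mathcal H$. By resilience and Lemma 2(b), all of them are delivered. Hence
$$LNK\ge H(X)\ge\omega(\mathcal B)+\eta(\mathcal B),\qquad\eta(\mathcal B)\gtrsim0.\tag{4}$$

When $\mathcal E=\emptyset$, let $b_j$ count the $u\in\mathcal B$ with $|\mathcal A_u|=j$. By Lemma 2(b), $b_j=0$ for $j\le t$. A node computes only from stored files, and every IVA is computed somewhere. Therefore, as in [5, Lemma 2],
$$\sum_jb_j\ge N(K-r),\qquad\sum_j(j-1)b_j\le(c-1)NK=(g-1)N(K-r).\tag{5}$$
Thus, for all $a,\lambda\ge0$,
$$\sum_jb_j\big(a-\lambda(j-1)\big)\ge N(K-r)\big(a-\lambda(g-1)\big).\tag{6}$$

### B. Proof of the Converse to Theorem 1

*1) Feasibility.* Since $r<K$, Lemma 2(a) gives $r\ge2t+1$, and so $K\ge2t+2$. Since $b_j=0$ for $j\le t$, (5) gives $g\ge t+1$.

*2) The bound $L\ge L^{(e)}$.* Choose $\lambda\ge0$ so that the convex function $q(x)=\ell(x)+\lambda(x-1)$ is minimized at $\gamma_e$, with $\lambda=0$ if $\gamma_e=\infty$. Define
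$$\Psi(i)=(K-e-i)\,q(\min\{i,\gamma_e\}),\qquad1\le i\le K-e.$$
Both factors are nonnegative, nonincreasing and convex, so $\Psi$ is nonincreasing and convex.

Fix $\mathcal E$ with $|\mathcal E|=e$. Let $i_n$ nodes of $\mathcal H$ store $w_n$. The other $K-e-i_n$ nodes of $\mathcal H$ each want an IVA $u\in\mathcal B$ of this file, and $|\mathcal A_u|\le i_n$ gives $q(|\mathcal A_u|)\ge q(\min\{i_n,\gamma_e\})$. Moreover,
$$cNK\ge N(K-e)+\sum_{u\in\mathcal B}(|\mathcal A_u|-1).$$
It follows that
$$\omega(\mathcal B)+\lambda cNK\ge\lambda N(K-e)+\sum_n\Psi(i_n).\tag{7}$$

Now average over $\mathcal E$. A file stored at $p$ nodes contributes $\Phi(p)=\mathbb E\,\Psi(|[p]\setminus\mathcal E|)$, where $2t+1\le p\le K$. The function $\Phi$ is nonincreasing. To see that it is convex, let $I=|[p]\setminus\mathcal E|$, and let $\xi,\xi'$ indicate $p+1\notin\mathcal E$ and $p+2\notin\mathcal E$. Then
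$$\Phi(p+2)-2\Phi(p+1)+\Phi(p)=\mathbb E\big[\Psi(I+\xi+\xi')-\Psi(I+\xi)-\Psi(I+\xi')+\Psi(I)\big]\ge0 .$$
By Jensen's inequality for the linear interpolation of $\Phi$, the average of $\sum_n\Psi(i_n)$ is at least $N\,\mathbb E\Psi(I_e)$.

Either $\lambda=0$ or (1) is tight at $\gamma_e$. In both cases,
$$\lambda(K-e)+\mathbb E\Psi(I_e)=KL^{(e)}+\lambda cK.$$
Hence (7) yields
$$\mathbb E_{\mathcal E}\,\omega(\mathcal B)\ge NKL^{(e)}.\tag{8}$$
With (4) and $T\to\infty$, this gives $L\ge L^{(e)}$.

*3) The excess when $g<t+2$.* Take $\mathcal E=\emptyset$. For a $t$-set $\mathcal D$, let
$$\mathcal F=\{u\in\mathcal B:|\mathcal A_u|=t+1,\ \mathcal D\subseteq\mathcal G_u\},\qquad\mathcal F'=\{u\in\mathcal F:\mathcal D\subseteq\mathcal A_u\}.$$
We first show that resilience makes $\eta(\mathcal F)$ large, and then bound $\eta(\mathcal F)$ in terms of $\eta(\mathcal B)$.

We claim that $X$ and $(\mathcal F')^c$ determine $\mathcal F'$. Suppose that $v,v'\in\Omega$ have the same transcript, agree outside $\mathcal F'$, and differ at $v_{k,n}\in\mathcal F'$. This IVA is computed by $\mathcal D\cup\{l\}$ for some $l$, and $k\notin\mathcal D\cup\{l\}$.

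Let $v''$ equal $v'$ on $\mathcal C_l$ and $v$ elsewhere. Each IVA in $\mathcal F'$ is computed by only one node outside $\mathcal D$. So on $v''$, node $l$ sees what it sees on $v'$, and every other node outside $\mathcal D$ sees what it sees on $v$. If the nodes of $\mathcal D$ are faulty and repeat their bits, the same transcript results. Node $k$ then outputs $v_{k,n}\ne v''_{k,n}$, a contradiction.

The claim gives $H(X|\mathcal F^c)\ge H(X|(\mathcal F')^c)\simeq|\mathcal F'|$. For uniformly random $\mathcal D$,
$$\mathbb E\,\eta(\mathcal F)\gtrsim\frac{b_{t+1}}{\binom Kt}\left(t+1-\frac1{t+1}\binom{t+2}{t}\right)=\frac{t\,b_{t+1}}{2\binom Kt}.\tag{9}$$

Next, fix $m$ three-colorings of a $(K-t)$-set such that every triple gets three different colors in at least one of them. They exist because independent random colorings fail with probability at most $\binom K3(7/9)^m<1$. Transfer them to $[K]\setminus\mathcal D$ by a uniformly random bijection.

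For $i\in[m]$ and $h\in[3]$, let $\mathcal S_{i,h}$ be $[K]$ without color class $h$ of coloring $i$. A set misses a color in every coloring exactly when it has at most two elements. Since $|\mathcal G_u|\ge t+2$ for all $u\in\mathcal B$, the condition $|\mathcal G_u\setminus\mathcal D|\le2$ is equivalent to $u\in\mathcal F$. Therefore
$$\mathcal F=\bigcap_{i=1}^m\ \bigcup_{h=1}^3\mathcal B_{\mathcal S_{i,h}}.$$
Each $\mathcal S_{i,h}$ is uniform among the sets of its size. By Lemma 3(c) and (b), $\mathbb E\,\eta(\mathcal F)\lesssim3m\,\eta(\mathcal B)$.

Because $K\ge2t+2$, we have $\binom Kt\le4\binom{K-2}t$. Hence (4) and (9) give
$$LNK\gtrsim\sum_j\frac{b_j}j+\theta\,b_{t+1},\qquad\theta=\frac{t}{24m\binom{K-2}t}.$$
Let $a-\lambda(j-1)$ be the line through $\big(t+1,\frac1{t+1}+\theta\big)$ and $\big(t+2,\frac1{t+2}\big)$. It has $a,\lambda>0$, and it is at most $1/j$ for $j\ge t+2$. By (6), as $T\to\infty$,
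$$L\ge\Big(1-\frac rK\Big)\big(\ell(g)+\theta(t+2-g)\big)=L^{(0)}+\frac\Delta{12m},$$
where the equality uses $g<t+2\le\lfloor r\rfloor$. This completes the proof of Theorem 1.

### C. Proof of Theorem 2

Take $\mathcal E=\emptyset$. For a linear scheme, $\Omega$ contains all arrays. Fix $\mathcal S$ of size $s\ge t+2$, let $Y=(\mathcal B_{\mathcal S})^c$, and regard $X$ and the $\mathcal C_l$ as linear maps on the arrays supported in $\mathcal B_{\mathcal S}$.

Let $Z_l$ be a linear map on this space with kernel $\ker X+\ker\mathcal C_l$. It is a function of $\mathcal C_l$, it is zero for $l\notin\mathcal S$, and counting dimensions gives
$$H(Z_l)=I(X;\mathcal C_l|Y).$$

Let $\mathcal D\subseteq\mathcal S$ have size $t$, and let $k\in\mathcal S\setminus\mathcal D$. We claim that $\mathcal C_k$ and $(Z_l)_{l\in\mathcal S\setminus\mathcal D}$ determine $\mathcal V_k\cap\mathcal B_{\mathcal S}$. By linearity, it suffices to consider an array $v$ on which they all vanish.

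For each $l\notin\mathcal D$, some array in $\ker X$ agrees with $v$ on $\mathcal C_l$. So if the nodes of $\mathcal D$ are faulty and send zeros, the transcript on $v$ is all zeros. Node $k$ then has the same view as on the zero array, and it outputs zeros. Resilience forces $v$ to vanish on $\mathcal V_k$, which proves the claim.

Thus $(Z_l)_{l\in\mathcal S\setminus\mathcal D}$ is a one-round shuffle among the nodes of $\mathcal S\setminus\mathcal D$. Applying Lemma 3(b) to it,
$$\sum_{l\in\mathcal S\setminus\mathcal D}H(Z_l)\gtrsim\sum_{k\in\mathcal S\setminus\mathcal D}\ \sum_{u\in\mathcal V_k\cap\mathcal B_{\mathcal S}}\frac1{|\mathcal A_u\setminus\mathcal D|}.$$
Average over $\mathcal D$. Every node of $\mathcal S$ avoids $\mathcal D$ with the same probability. Given $k\notin\mathcal D$, the mean of $|\mathcal A_u\setminus\mathcal D|$ is $|\mathcal A_u|(s-1-t)/(s-1)$. By Jensen's inequality,
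$$\sum_{l\in\mathcal S}I(X;\mathcal C_l|Y)\gtrsim\frac{s-1}{s-1-t}\,\omega(\mathcal B_{\mathcal S}).$$

Insert this into Lemma 3(a) and average over $\mathcal S$. Since $\frac t{s-1-t}\ge\frac{K\kappa}{s-1}$, we obtain
$$\bar\eta_s(\mathcal B)\gtrsim\bar\eta_{s-1}(\mathcal B)+\frac{K\kappa}{s(s-1)}\sum_j\frac{b_j}j\,\frac{\binom s{j+1}}{\binom K{j+1}}.$$
We sum over $s=t+2,\dots,K$. Here $\bar\eta_{t+1}(\mathcal B)=0$, because $\mathcal B_{\mathcal S}$ is empty when $|\mathcal S|\le t+1$. For $j\ge t+1$,
$$\sum_{s=t+2}^K\frac{\binom s{j+1}}{s(s-1)}=\frac1{j(j+1)}\sum_{s=j+1}^K\binom{s-2}{j-1}=\frac1{jK}\binom K{j+1}.$$
Hence $\eta(\mathcal B)\gtrsim\kappa\sum_jb_j/j^2$.

Applying (6) to the tangent of $1/x^2$ at $x=g$ gives $\sum_jb_j/j^2\ge N(K-r)/g^2$. The theorem now follows from (4), and from (8) with $e=0$.

### D. Proof of Lemma 3

Since $H(v)\simeq NK$, any disjoint sets $\mathcal P,\mathcal Q$ of IVAs satisfy $H(\mathcal P|\mathcal Q)\simeq|\mathcal P|$. Let $s=|\mathcal S|$.

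(a) For $k\in\mathcal S$, let $\mathcal U_k=\mathcal F_{\mathcal S}\cap\mathcal V_k$. These IVAs are functions of $(X,\mathcal C_k)$, and they lie outside $\mathcal C_k\cup Y$. Also, $\mathcal U_k\cup\mathcal C_k\cup Y=(\mathcal F_{\mathcal S\setminus\{k\}})^c$. By the chain rule,
$$H(X|Y)\simeq I(X;\mathcal C_k|Y)+|\mathcal U_k|+H\big(X\,|\,(\mathcal F_{\mathcal S\setminus\{k\}})^c\big).$$
Sum this over $k\in\mathcal S$, and subtract
$$s\,\omega(\mathcal F_{\mathcal S})=\omega(\mathcal F_{\mathcal S})+|\mathcal F_{\mathcal S}|+\sum_{k\in\mathcal S}\omega(\mathcal F_{\mathcal S\setminus\{k\}}).$$
This identity holds because an IVA with $|\mathcal A_u|=j$ contributes $\frac1j+1+\frac{s-j-1}j=\frac sj$ to the right side.

(b) We first show that
$$\sum_{k\in\mathcal S}I(X;\mathcal C_k|Y)\ge H(X|Y).\tag{10}$$
Expand both sides bit by bit, and condition on a value of the earlier bits. If the next bit is sent by $k\in\mathcal S$, then the $k$-th term on the left equals the term on the right. If it is determined by the earlier bits, the term on the right is zero. The same holds if it is sent by $k\in\mathcal H\setminus\mathcal S$, because then $\mathcal C_k\subseteq Y$. This proves (10).

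By (a) and (10),
$$(s-1)\,\eta(\mathcal F_{\mathcal S})\gtrsim\sum_{k\in\mathcal S}\eta(\mathcal F_{\mathcal S\setminus\{k\}}).$$
Thus $\bar\eta_s\gtrsim\frac s{s-1}\bar\eta_{s-1}$ for $s\ge2$. For $s=1$ the set $\mathcal F_{\mathcal S}$ is empty, so $\bar\eta_1=0$. The claim follows by induction.

(c) We have $\eta(\mathcal F)\simeq H(X,\mathcal F^c)-|\mathcal F^c|-\omega(\mathcal F)$. The first term is submodular in $\mathcal F$, and the other two are modular. Hence
$$\eta(\mathcal F\cup\mathcal F')+\eta(\mathcal F\cap\mathcal F')\lesssim\eta(\mathcal F)+\eta(\mathcal F').$$
By (b), both terms on the left are $\gtrsim0$. ∎

## VI. Conclusion

For deterministic interactive schemes with long IVAs and $t$ Byzantine nodes, we found the feasible region of the zero-error storage-computation-communication tradeoff, and its exact value for $g\ge t+2$. When $t+2\le g\le\lfloor r\rfloor-t$, the computations that provide the multicast gain also provide resilience at no extra load, and only nonlinear schemes achieve this. In the remaining strip $t+1\le g<t+2$, resilience has a strictly positive price. Closing the factor $O(\log K)$ between the two excess terms in (3) remains open.
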